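# The Second Order Correction Is Neither Necessary Nor Sufficient For Excluding Saddle Cluster Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trust region methods that use the $l_1$ merit function for equality constrained optimization rely on a second order correction to leave saddle points. We show that the correction can be replaced by the requirement that steps keep a fixed component along a stored direction of negative curvature. The resulting method either stops at a Kuhn-Tucker point or has only cluster points that satisfy the second order necessary conditions. We assume the usual smoothness and boundedness, uniformly independent constraint gradients, sufficiently large weights, and asymptotically exact Hessians. The radius need never be enlarged. With exact Lipschitz Hessians and a lower bound on each initial radius, the time spent near saddle points is logarithmic in the smallest residual encountered, and this logarithm cannot be avoided.

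We also show that the correction does not by itself exclude saddle cluster points. On a $C^\infty$ problem, the corrected algorithm of Byrd, Schnabel, and Shultz can accumulate at an arc of saddle points. This happens with exact Hessians, exact subproblem solutions, and any threshold for enlarging the radius that exceeds the threshold for accepting a step.

## 1. Introduction.

Many trust region methods for the problem

$$\underset{x\in R^n}{\text{minimize}}\ f(x)\qquad\text{subject to}\ \ c(x)=0 \tag{1.1}$$

compute steps from a quadratic model of the Lagrangian and linearized constraints, and judge them by the merit function

$$\phi(x)=f(x)+\sum_{i=1}^m\mu^i|c^i(x)| .$$

Byrd, Schnabel, and Shultz [1985] observed that at a saddle point every step along a direction of negative curvature may increase $\phi$, however short the step is. They therefore correct rejected steps toward the feasible set. With this correction they prove that if the iterates converge, the limit satisfies the second order necessary conditions. They also remark that the same should hold at every cluster point if the radius is enlarged after good steps. Their example is still given as the reason for the correction, for instance by Fang, Na, Mahoney, and Kolar [2024] and by Dimou and O'Neill [2026].

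The example, however, concerns an iterate that lies exactly at a saddle point. In this paper we ask whether the correction is what prevents an infinite sequence of iterates from accumulating at one. We establish the following.

(1) The correction is not necessary. Suppose the steps make a uniformly acute angle with a stored direction of negative curvature, which is replaced only when it fails a simple test. If the Hessians are asymptotically exact and the method does not stop, every cluster point satisfies the second order conditions. A persistent Hessian error leaves a curvature error of the same order.

(2) The reason has nothing to do with the merit function. The underlying theorem concerns arbitrary sequences whose first order residual tends to zero, and it involves no acceptance test and no radius rule.

(3) With exact Lipschitz Hessians and initial radii at least proportional to the residual, only $O(\epsilon^{-4}\log(1/(\epsilon\delta)))$ iterations have curvature at most $-\epsilon$ and residual at least $\delta$. The logarithm in $\delta$ is unavoidable for monotone uncorrected steps.

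(4) The correction is not sufficient. The remark on cluster points fails whenever the ratio required to enlarge the radius is greater than the ratio required to accept a step.

For the algorithm we make essentially the smoothness, boundedness, and linear independence assumptions of Byrd, Schnabel, and Shultz; they are stated in Section 3. Like their method, ours stops if it lands exactly on a Kuhn-Tucker point, which may be a saddle point. We do not claim fast local convergence without the correction, so we allow it as an option where the model has no negative curvature.

The second order theorems for trust region methods that we know all show that, near a saddle point, the merit function accepts steps of some fixed length. This is achieved by a correction, as in the papers above, or by a smooth merit function, as in Dennis and Vicente [1997]. Even without constraints, the standard theorems covering every cluster point also use a rule for enlarging the radius; see Shultz, Schnabel, and Byrd [1985] and Conn, Gould, and Toint [2000, Section 6.6]. Rieussec and Bastin [2026] give a recent study of such rules. In our setting the accepted steps may be arbitrarily short.

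A different line of work excludes saddle points for almost every start (Lee et al. [2019], Muşat and Boumal [2025]) or by random perturbation (Jin et al. [2017]). Our results are deterministic. The proof follows the idea of Chetaev [1961] of exhibiting a quantity that must grow, here one component of the projected gradient. Paternain, Mokhtari, and Ribeiro [2019] exploit the growth of such components in an unconstrained Newton method. Combining a gradient step with a suitably signed direction of negative curvature is classical; see Moré and Sorensen [1979].

Section 2 describes the algorithm and Section 3 gives its first order properties. Section 4 proves (1)-(3), and Section 5 proves (4).

## 2. Description of the Algorithm.

### Notation

Norms are Euclidean unless marked otherwise, and $\nu_1(\cdot)$ is the smallest eigenvalue of a symmetric matrix. Let $g=\nabla f$, and let $A(x)$ be the $n$ by $m$ matrix of constraint gradients. Define, as functions of $x$,

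$$P=I-A(A^TA)^{-1}A^T,\qquad \lambda=-(A^TA)^{-1}A^Tg,\qquad v=-A(A^TA)^{-1}c,$$

$$W=\nabla^2f+\sum_i\lambda^i\nabla^2c^i,\qquad H=PWP,\qquad \chi=\|Pg\|+\|v\| .$$

Thus $x$ is a Kuhn-Tucker point when the residual $\chi(x)$ is zero. Such a point satisfies the second order necessary conditions when $H(x)$ is positive semidefinite, and otherwise we call it a saddle point.

A subscript $k$ denotes evaluation at $x_k$, except that, for a symmetric approximation $B_k$ to $W(x_k)$, we write

$$H_k=P_kB_kP_k,\qquad \nu_k=\min\{0,\nu_1(H_k)\},\qquad r_k=P_k(g_k+B_kv_k).$$

Let $s_k=x_{k+1}-x_k$, and let $\ell(i,j)=\|s_i\|+\dots+\|s_{j-1}\|$ be the length of the path from $x_i$ to $x_j$. Subscripts are dropped when only one iteration is involved.

The trial steps have the form used by Byrd, Schnabel, and Shultz. Given constants $0<\zeta<\theta\le1$ and a radius $\Delta$, the step is $d=\alpha v+h$, where

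$$\min\Big\{1,\frac{\theta\Delta}{\|v\|}\Big\}\le\alpha\le\min\Big\{1,\frac{\Delta}{\|v\|}\Big\},\qquad A^Th=0,\qquad \|h\|\le\tilde\Delta=(\Delta^2-\alpha^2\|v\|^2)^{1/2}. \tag{2.1}$$

In particular $\alpha=1$ when $\|v\|\le\zeta\Delta$. With $\tilde g=P(g+\alpha Bv)$, let

$$hpred(h)=-\tilde g^Th-\tfrac12h^THh,$$

$$pred(d)=-g^Td-\tfrac12d^TBd+\alpha\sum_i\mu^i|c^i|,\qquad ared(d)=\phi(x)-\phi(x+d).$$

Every step will satisfy the usual Cauchy condition, with a fixed $\kappa_1\in(0,\frac14]$:

$$hpred(h)\ge\kappa_1\|\tilde g\|\min\{\tilde\Delta,\ \|\tilde g\|/\|H\|\}. \tag{2.2}$$

The new ingredient is a unit vector $e$, the *heading*, which is carried from one iteration to the next. Let $\kappa=\frac14(1-\zeta^2)^{1/2}$ and $\xi=\kappa/8$.

**Heading Rule**

If $\nu_k<0$, keep the stored heading $e$ provided that

$$\|H_ke-\nu_ke\|\le\xi|\nu_k|\qquad\text{and}\qquad e^Tr_k\le0. \tag{2.3}$$

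If it fails this test, or none is stored, replace it by a unit vector satisfying (2.3) with $\xi/2$ in place of $\xi$. Denote the resulting heading by $e_k$.

A suitably signed eigenvector is always an admissible replacement. The next lemma shows that following the heading is compatible with the usual decrease of the model.

**Lemma 1**

Suppose that $\nu<0$, that $\|v\|\le\zeta\Delta$, and that $e$ satisfies (2.3). Let $a=\tilde\Delta/2$, $t=\min\{a,\|r\|/\|H\|\}$, and $h=aPe-t\hat r$, where $\hat r=r/\|r\|$ if $r\neq0$ and $\hat r=0$ otherwise. Then $h$ satisfies (2.1), and

$$e^T(v+h)\ge\kappa\Delta, \tag{2.4}$$

$$hpred(h)\ge\tfrac14\|r\|\min\{\tilde\Delta,\|r\|/\|H\|\}+\tfrac12|e^Tr|\tilde\Delta+\tfrac1{16}|\nu|\tilde\Delta^2 . \tag{2.5}$$

**Proof:**

Here $\alpha=1$, $\tilde g=r$, $\tilde\Delta\ge4\kappa\Delta$, and $\|h\|\le2a=\tilde\Delta$. Applying $I-P$ to $He-\nu e$ gives $\|(I-P)e\|\le\xi$. Since $e^T\hat r\le0$,

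$$e^T(v+h)\ge a(1-\xi^2)-\xi\Delta\ge\kappa\Delta .$$

Next, $-r^Th=a|e^Tr|+t\|r\|$. By (2.3), $e^THe\le-(1-\xi)|\nu|$ and $-\hat r^THe\le\xi|\nu|$. Hence

$$h^THh\le-(1-3\xi)|\nu|a^2+t\|r\| ,$$

and (2.5) follows because $\xi\le1/32$. □

We call a step *tilted* if it satisfies (2.1), (2.4), and (2.5). A tilted step also satisfies (2.2).

**Algorithm**

Given $\eta\in(0,1)$, $0<\zeta<\theta\le1$, $0<\tau_1\le\tau_2<1$, and weights $\mu>0$.

(0) Input $x_0$ and $\Delta_{-1}>0$; set $k=0$.

(1) If $\chi_k=0$, stop.

(2) Choose $B_k$ and apply the Heading Rule.

(3) Choose an initial radius $\Delta\ge\Delta_{k-1}$.

(4) If $\nu_k<0$ and $\|v_k\|\le\zeta\Delta$, compute a tilted step $d$. Otherwise compute any step satisfying (2.1) and (2.2).

(5) If $ared(d)\ge\eta\,pred(d)$, set $x_{k+1}=x_k+d$ and go to (8).

(6) (Optional.) If $\nu_k=0$ and $\|v_k\|\le\zeta\Delta$, let $w=-A_k(A_k^TA_k)^{-1}c(x_k+d)$. If then $ared(d+w)\ge\eta\,pred(d)$, set $x_{k+1}=x_k+d+w$ and go to (8).

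(7) Multiply $\Delta$ by some $\tau\in[\tau_1,\tau_2]$ and go to (4).

(8) Set $\Delta_k=\Delta$, increase $k$ by one, and go to (1).

**Comments**

The results of Sections 3 and 4 hold whether stage (6) is used always, sometimes, or never. No correction is made in the presence of negative curvature.

The algorithm of Byrd, Schnabel, and Shultz has no heading, and it performs stage (6) regardless of $\nu_k$. Where the reduced Hessian is positive definite, the two methods can be made identical by retaining stage (6).

## 3. First Order Global Convergence.

**Standard Assumptions**

The iterates and trial points lie in an open convex set $S$, on which $f$ and $c$ are twice continuously differentiable. The functions $c$, $g$, $A$, $(A^TA)^{-1}$, $\nabla^2f$, and $\nabla^2c^i$ are bounded on $S$. There is an $M$ with $\|B_k\|\le M$, and $\{\phi(x_k)\}$ is bounded below. For some $\rho>0$, every trial step has $\mu^i\ge|\tilde\mu^i|+\rho$, where

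$$\tilde\mu=-(A^TA)^{-1}A^T(g+\tfrac12\alpha Bv).$$

Since $\tilde\mu$ is bounded, the last condition holds for all sufficiently large weights. The assumptions also make $\chi$ bounded and Lipschitz continuous on $S$. Below, $C$ and $\sigma$ denote large and small positive constants, independent of the iteration, whose values may change from line to line.

**Lemma 2**

Under the Standard Assumptions the following hold.

a) Every trial step has $pred(d)\ge\sigma\chi\min\{\Delta,\chi\}$.

b) A trial step is rejected only if $\Delta\ge\sigma\chi$.

c) There is a $\bar v>0$ with the following property. If $\|v_k\|\le\bar v$, and either some step is rejected at iteration $k$ or the initial radius is at least $\|v_k\|/\zeta$, then $\|v_k\|\le\zeta\Delta_k$.

**Proof:**

As in Lemmas 1 and 2 of Byrd, Schnabel, and Shultz, we have the identity $pred=hpred+\alpha\sum_i(\mu^i|c^i|-\tilde\mu^ic^i)$. Together with Taylor's theorem it gives

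$$pred\ge hpred+\sigma\min\{\|v\|,\Delta\},\qquad |ared-pred|\le C\Delta^2. \tag{3.1}$$

If $\|v\|\ge\zeta\Delta$ or $\|v\|\ge\chi/(2+2M)$, then a) follows from (3.1) and the boundedness of $\chi$. Otherwise $\alpha=1$, $\tilde\Delta\ge4\kappa\Delta$, and $\|\tilde g\|\ge\chi/2$, so a) follows from (2.2). Part b) follows from a) and (3.1).

If $\Delta\le\|v\|/(\zeta\tau_1)$, then $pred\ge\sigma\Delta$ by (3.1), so the step is accepted when $\|v\|$ is small enough. A rejection therefore cannot bring the radius below $\|v\|/\zeta$. This proves c). □

The first two conclusions of the next theorem are those of Byrd, Schnabel, and Shultz. The last shows that eventually every accepted step with $\nu_k<0$ is tilted.

**Theorem 1**

Under the Standard Assumptions each inner iteration is finite. If the algorithm does not stop, then $\chi_k\to0$, and $\|v_k\|\le\zeta\Delta_k$ for all large $k$.

**Proof:**

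By Lemma 2b the inner iterations are finite and $\Delta_k\ge\min\{\Delta_{k-1},\sigma\chi_k\}$. If $\chi_k$ were bounded away from zero, the radii would be too, and Lemma 2a would give $\phi(x_k)\to-\infty$. So $\liminf\chi_k=0$.

Suppose that $\chi_k\ge2\epsilon>0$, and let $l$ be the first later index with $\chi_l<\epsilon$. Since $\chi$ is Lipschitz continuous and $\|s_i\|\le C\Delta_i$, we have $\Delta_k+\dots+\Delta_{l-1}\ge\sigma\epsilon$. Lemma 2a then gives $\phi(x_k)-\phi(x_l)\ge\sigma\epsilon^2$. As $\phi(x_k)$ converges, this is impossible for large $k$. Hence $\chi_k\to0$.

If $\|v_k\|>\zeta\Delta_k$ for all large $k$, then by Lemma 2c the rejections cease. The radii are then eventually nondecreasing, which contradicts $v_k\to0$. So $\|v_k\|\le\zeta\Delta_k$ for arbitrarily large $k$.

At such an iteration $\alpha=1$, so $\|v_{k+1}\|\le C\Delta_k^2$, with or without stage (6). For large $k$ this gives

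$$\|v_{k+1}\|\le(C\|v_{k+1}\|)^{1/2}\Delta_k\le\zeta\Delta_k .$$

By Lemma 2c, $\|v_{k+1}\|\le\zeta\Delta_{k+1}$, and induction completes the proof. □

## 4. Second Order Results.

We do not try to show that long steps are accepted near a saddle point, since this is false in general. We show instead that the residual grows in proportion to the distance traveled, however that distance is divided into steps.

**Lemma 3**

Let $\bar H$ be symmetric with $\omega=-\nu_1(\bar H)>0$. Suppose that for all $k\le i\le j\le l$,

$$\|H_i-\bar H\|\le\tfrac1{10}\xi\omega,\qquad \|r_j-r_i-\bar H(x_j-x_i)\|\le\tfrac4{10}\xi\omega\,\ell(i,j), \tag{4.1}$$

and that $e_i^Ts_i\ge\kappa\|s_i\|$ for $k\le i<l$.

a) If $k\le i<j\le l$ and $e_i=\dots=e_{j-1}=e$, then

$$e^Tr_j\le-\tfrac12\kappa\omega\,\ell(i,j). \tag{4.2}$$

b) The heading is replaced at most once during iterations $k+1,\dots,l$.

**Proof:**

Let $\beta=\xi\omega/10$. Then $|\nu_i+\omega|\le\beta$, so $\nu_i<0$ throughout. In part a), the test (2.3) at iteration $i$ gives $e^Tr_i\le0$ and

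$$\|\bar He+\omega e\|\le\xi(\omega+\beta)+2\beta\le2\xi\omega .$$

Summing over the steps gives $e^T(x_j-x_i)\ge\kappa\,\ell(i,j)$. Therefore

$$e^Tr_j\le(-\kappa\omega+2\xi\omega+4\beta)\,\ell(i,j),$$

which implies (4.2) because $\xi=\kappa/8$.

For b), suppose that a new heading $e$ is chosen at iteration $i$. For $i<j\le l$,

$$\|H_je-\nu_je\|\le\tfrac12\xi(\omega+\beta)+4\beta\le\xi(\omega-\beta)\le\xi|\nu_j| .$$

So $e$ passes the first test in (2.3). By a) and induction on $j$ it also passes the second, and it is not replaced again. □

To verify (4.1) near a point $\bar x$ we use the continuously differentiable function

$$G(x)=P(x)\big[g(x)+A(x)\lambda(\bar x)+W(\bar x)v(x)\big].$$

Since $PA=0$,

$$r_i=G(x_i)+P_i\big(B_i-W(\bar x)\big)v_i . \tag{4.3}$$

The bracket in $G$ is $O(\chi(\bar x)+\|x-\bar x\|)$, and $v'(x)=-(I-P(x))+O(\|c(x)\|)$. Hence at a Kuhn-Tucker point $\bar x$,

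$$G'(\bar x)=PW-PW(I-P)=H(\bar x). \tag{4.4}$$

Now let $\bar x$ be arbitrary, but suppose that the second derivatives are Lipschitz continuous and that $B_i=W(x_i)$. Within distance $R$ of $\bar x$, the same calculation gives $G'(x)=H(\bar x)+O(\chi(\bar x)+R)$. On the same set the function $P(x)(W(x)-W(\bar x))v(x)$ has Lipschitz constant $O(\chi(\bar x)+R)$. So for iterates in that set,

$$\|H_i-H(\bar x)\|\le CR,\qquad \|r_j-r_i-H(\bar x)(x_j-x_i)\|\le C(\chi(\bar x)+R)\,\ell(i,j). \tag{4.5}$$

The next theorem makes no reference to how the sequence is generated.

**Theorem 2**

Let $f$ and $c$ be twice continuously differentiable on an open set $S$ on which $A$ has full rank. Let $\{x_k\}$ be an infinite sequence in $S$, and let $\limsup\|B_k-W(x_k)\|\le\epsilon_B$. Let the headings obey the Heading Rule, with any $\kappa\in(0,1]$ and $\xi=\kappa/8$. Suppose that $\chi_k\to0$, that $\nu_k\|s_k\|^2\to0$, and that

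$$e_k^Ts_k\ge\kappa\|s_k\|>0\qquad\text{for all large }k\text{ with }\nu_k<0 .$$

Suppose also that either

i) $\|v_k\|\le\|s_k\|$ for these $k$, or

ii) $B_k=W(x_k)$ and the second derivatives are locally Lipschitz continuous.

Then every cluster point $x_*\in S$ is a Kuhn-Tucker point with $\nu_1(H(x_*))\ge-10\epsilon_B/\xi$.

**Proof:**

By continuity $\chi(x_*)=0$. Suppose that $\omega=-\nu_1(H(x_*))>10\epsilon_B/\xi$, and let $U$ be a small open ball of radius $R$ about $x_*$.

We first check (4.1), with $\bar H=H(x_*)$, for consecutive iterates in $U$ of large index. In case ii) it follows from (4.5). In case i), let $o(1)$ denote terms that are arbitrarily small when $R$ is small and the indices are large. Then $\|H_i-\bar H\|\le\epsilon_B+o(1)$, which gives the first inequality and shows that $\nu_i<0$. For $i<j$ we have $\|v_i\|\le\ell(i,j)$. Since $\|v'(x_*)\|\le1$, also $\|v_j\|\le(2+o(1))\,\ell(i,j)$. By (4.3) and (4.4),

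$$\|r_j-r_i-\bar H(x_j-x_i)\|\le(3\epsilon_B+o(1))\,\ell(i,j),$$

which gives the second inequality.

Note that $r_k\to0$ along the iterates in $U$, because $\chi_k\to0$.

Suppose that the sequence eventually stays in $U$. By Lemma 3b the heading is constant from some index $i$ on. Then (4.2) gives $\|r_j\|\ge\frac12\kappa\omega\|s_i\|>0$ for all $j>i$, a contradiction.

Otherwise there are arbitrarily large $k\le l$ such that $\|x_k-x_*\|<R/4$, the points $x_k,\dots,x_l$ lie in $U$, and $x_{l+1}$ does not. Since $\nu_l\le-\omega/2$ and $\nu_l\|s_l\|^2\to0$, we may assume that $\|s_l\|<R/4$. Thus $\ell(k,l)\ge R/2$. By Lemma 3b this path has at most two parts with constant heading, and one of them has length at least $R/4$. At its endpoint $x_j$, (4.2) gives $\|r_j\|\ge\kappa\omega R/8$, which is again a contradiction. □

Our main result for the algorithm follows.

**Theorem 3**

Let the Standard Assumptions hold, suppose that the algorithm does not stop, and let $\limsup\|B_k-W(x_k)\|\le\epsilon_B$. Then every cluster point $x_*\in S$ is a Kuhn-Tucker point with $\nu_1(H(x_*))\ge-10\epsilon_B/\xi$. In particular, if $B_k-W(x_k)\to0$, then $x_*$ satisfies the second order necessary conditions.

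**Proof:**

By Theorem 1, $\chi_k\to0$, and $s_k$ is a tilted step for all large $k$ with $\nu_k<0$. For these $k$, (2.4) gives $e_k^Ts_k\ge\kappa\Delta_k\ge\kappa\|s_k\|$, and in particular $s_k\ne0$. Also $\|v_k\|\le\|s_k\|$, since $v_k$ is orthogonal to $h$. Finally, (2.5) and (3.1) give

$$|\nu_k|\,\|s_k\|^2\le C\big(\phi(x_k)-\phi(x_{k+1})\big)\to0 .$$

So case i) of Theorem 2 applies. □

We next bound the cost of doing without the correction.

**Theorem 4**

Let the Standard Assumptions hold, let the second derivatives be Lipschitz continuous on $S$, and let $B_k=W(x_k)$. Suppose that the initial radius in stage (3) is always at least $\chi_k/\zeta$. Then $\sum_k\chi_k^2\le C$, and for $\epsilon,\delta\in(0,\frac12]$ the number of iterations with $\nu_k\le-\epsilon$ and $\chi_k\ge\delta$ is at most

$$C\epsilon^{-4}\log\frac1{\epsilon\delta}.$$

Here $C$ depends only on the parameters of the algorithm, the constants in the assumptions, and $\phi(x_0)-\inf_k\phi(x_k)$.

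**Proof:**

By Lemma 2, $\Delta_k\ge\sigma\chi_k$, and each iteration reduces $\phi$ by at least $\sigma\chi_k^2$. This proves the first claim. It also shows that, for a fixed small $\sigma_0>0$, at most $C\epsilon^{-2}$ iterations have $\chi_k>\sigma_0\epsilon$.

Consider an iteration $k$ with $\nu_k\le-\epsilon$ and $\delta\le\chi_k\le\sigma_0\epsilon$. Define its *window* to be the maximal run of iterations $k,k+1,\dots$ whose iterates lie within $\sigma_0\epsilon$ of $x_k$. If $\sigma_0$ is small enough, then (4.5) implies (4.1) in the window, with $\bar H=H_k$ and $\omega\ge\epsilon$. Moreover $\|v_j\|\le\bar v$ there, so by Lemma 2c all the accepted steps are tilted. By Lemma 3 the window consists of at most two phases with constant heading. By (4.2) the algorithm cannot stop within it.

Let a phase start at $i$. At each of its iterations $j$, (2.4) and (4.2) give

$$\|s_j\|\ge\kappa\Delta_j\ge\sigma\chi_j,\qquad \chi_j\ge\sigma\epsilon\,\ell(i,j).$$

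Hence $\ell(i,j+1)\ge(1+\sigma\epsilon)\,\ell(i,j)$. Also $\ell(i,j)\le C$, because $\chi_j\le C\epsilon$. The first step of the first phase has length at least $\sigma\delta$. By (4.2), a second phase starts with residual at least $\sigma\epsilon\delta$, so its first step has length at least $\sigma\epsilon\delta$. The window therefore contains at most $C\epsilon^{-1}\log(1/(\epsilon\delta))$ iterations.

By (2.5), (3.1), and (4.2), iteration $j$ of the phase reduces $\phi$ by at least

$$\sigma\epsilon\big(2\ell(i,j)\|s_j\|+\|s_j\|^2\big)=\sigma\epsilon\big(\ell(i,j+1)^2-\ell(i,j)^2\big).$$

The steps of the window, including the one that leaves it, have total length at least $\sigma_0\epsilon$. One phase accounts for half of this length, so the window reduces $\phi$ by at least $\sigma\epsilon^3$.

Start a window at the first iteration of the kind considered, and then repeatedly at the first such iteration not yet covered. These windows are disjoint, so there are at most $C\epsilon^{-3}$ of them. □

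The example that motivated the correction shows that the logarithm in $\delta$ cannot be removed.

**Example.**

Let $f=2x_1+\frac12x_2^2$, $c=x_1^2+x_2^2-1$, and $\mu>1$. The point $x_*=(1,0)$ is a saddle point. With $R=\|x-x_*\|$,

$$\phi=2-Q+c+\mu|c|,\qquad Q=(x_1-1)^2+\tfrac12x_2^2\in[\tfrac12R^2,R^2].$$

Consider any step with $A^Td=-\alpha c$ and $0\le\alpha\le1$ that does not increase $\phi$. Then $c(x+d)=(1-\alpha)c+\|d\|^2$. If $\|d\|^2\ge2|c|$, comparing the two values of $\phi$ gives

$$2(\|d\|^2-2|c|)\le(R+\|d\|)^2\le3R^2+\tfrac32\|d\|^2 .$$

In every case, therefore, $\|d\|^2\le6R^2+8|c|$. It follows that $R^2+|c|$ grows by a factor of at most 25 per step.

Start at a feasible point at distance $\delta$ from $x_*$. Then $R_k\le5^k\delta$, while $\phi(x_k)\le\phi(x_0)$ gives $R_k\ge\delta/\sqrt2$. Near this nondegenerate saddle point, $\chi$ is comparable to $R$. So any method using such steps spends at least $\log_5(1/\delta)-C$ iterations near $x_*$ with residual at least $\sigma\delta$. □

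## 5. Cluster Points of the Corrected Algorithm.

We now consider the algorithm of Byrd, Schnabel, and Shultz, with the radius enlargement proposed after their Theorem 3. In unconstrained optimization, short steps near a saddle point have $ared/pred$ close to one, so the radius grows. In the constrained algorithm the correction is tried only after a failure. A step whose ratio lies between the thresholds for acceptance and enlargement is therefore neither corrected nor followed by a larger radius.

We show that this can go on forever. The iterates in our construction do not converge, so their Theorem 3 is not affected. The construction uses the device of prescribing derivatives at the iterates, as in Cartis, Gould, and Toint [2010].

**Theorem 5**

Let $0<\eta<\bar\eta<1$, $0<\zeta<\theta\le1$, and $\tau\in(0,1)$. Consider the corrected algorithm of Byrd, Schnabel, and Shultz with $\mu=1$, $B_k=W(x_k)$, and exact solution of the null space subproblem. Let the radius be multiplied by $\tau$ after a rejection, enlarged in any way after a step with $ared/pred\ge\bar\eta$, and otherwise left unchanged.

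There are a $C^\infty$ problem with $n=4$ and $m=1$, a starting point, and an initial radius for which the Standard Assumptions hold, the iterates are bounded, and the cluster points form an arc in $S$. Every point of this arc other than its endpoints is a saddle point.

**Proof:**

The iterates will cross a curved part of the feasible set again and again, in alternating directions. Between crossings they move sideways through a very flat region, where one step is rejected.

*The functions.* Let $K(u)=\exp(-1/(u(1-u)))$ for $0<u<1$, and $K(u)=0$ otherwise. Let $\gamma(u)$ be a unit speed plane curve with $\gamma(0)=0$, unit normal $N(u)$, and $\gamma''=-KN$.

Since $K\le e^{-4}$, the derivative of $(u,t)\mapsto\gamma(u)+tN(u)$ stays within $\frac12$ of a fixed orthogonal matrix for $|t|<10$. Hence

$$x=(\gamma(u)+tN(u),\,z,\,y)$$

defines smooth coordinates $(u,t,z,y)$ on a neighborhood of the closure of $S=\{\|x\|<3\}$. Let $c=t$. Then

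$$\nabla c=N,\qquad v=-tN,\qquad \nabla u=\frac{\gamma'}{1+Kt},\qquad \nabla^2c=\frac{K\,\gamma'\gamma'^T}{1+Kt}.$$

Fix $\eta'\in(\eta,\bar\eta)$, and define $a>0$ by $a/(a+\frac12)=\eta'$. Crossings are numbered $j\ge j_0$, where $j_0$ is large. Order symbols refer to $j\to\infty$ and are uniform within each crossing. Let $b_j=\exp(-j^2/2)$.

Take a smooth partition of unity $\{\pi_j(z)\}$ on $z>0$, with $\pi_j=1$ on the *plateau* $|z-1/j|\le1/(10j^2)$. We require that only $\pi_j$ and $\pi_{j+1}$ be nonzero between plateaus $j$ and $j+1$, and that the derivatives of $\pi_j$ of order $p$ be $O(j^{2p})$. For constants $L_j$ chosen below, with $L_{j_0}=0$, let

$$F_j(u)=L_j-(-1)^ja\tau^j\int_0^uK,\qquad f^0=\sum_j\pi_j(z)F_j(u)-\frac a4K(u)y^2 .$$

For $z\le0$, replace the sum by $L_\infty=\lim L_j$. The objective $f$ will equal $f^0$ outside small balls about the points used between crossings.

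*A crossing.* Let $\Delta=\tau^j$. If $K(u)\ge b_j^4$, then $u(1-u)\ge1/(2j^2)$. So within $2\Delta$ of $u$ we have $K'/K=O(j^4)$, and $K$ varies only by a factor $1+o(1)$.

Consider an iterate with radius $\Delta$, with $z$ in the interior of plateau $j$, and with

$$y=0,\qquad K(u)\ge b_j^2,\qquad t=(\tfrac12+o(1))K(u)\Delta^2 . \tag{5.1}$$

Here $\lambda=0$, so $B=\nabla^2f$. Also $\alpha=1$ and $\tilde\Delta=(1+o(1))\Delta$. The block of $B$ belonging to the plane of $\gamma$ is $O(\Delta|K'|+\Delta K)=o(K)$.

Use the null space basis formed by $(-1)^j\gamma'(u)$ and the $z$ and $y$ directions. The reduced gradient and Hessian of the model are then

$$\big(-(a+o(1))K\Delta,\ 0,\ 0\big)\qquad\text{and}\qquad \mathrm{diag}\big(o(K),\ 0,\ -\tfrac12aK\big).$$

The step $h=(-1)^j\tilde\Delta\gamma'(u)$ is stationary for the subproblem, with multiplier $(a+o(1))K$. Adding this multiplier to the diagonal makes the Hessian positive definite, so $h$ is the unique solution.

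The trial point lies on the tangent to $\gamma$ at $\gamma(u)$, and has the same $z$ and $y$. By the formulas for $\nabla u$ and $\nabla^2c$, its other coordinates are

$$u_+=u+(-1)^j(1+o(1))\Delta,\qquad t_+=(\tfrac12+o(1))K(u_+)\Delta^2 . \tag{5.2}$$

These estimates use only $t=O(K\Delta^2)$, so their errors do not accumulate. We obtain

$$pred=(a+\tfrac12+o(1))K\Delta^2,\qquad ared=(a+o(1))K\Delta^2 .$$

For large $j_0$ the ratio lies in $(\eta,\bar\eta)$. Thus the step is accepted without correction, and the radius is unchanged.

Start the first crossing at $u=\frac12$, $t=\frac12K(\frac12)\tau^{2j_0}$, $z=1/j_0$, $y=0$, with radius $\tau^{j_0}$. Crossing $j$ ends at its first iterate $q_0$ with $K(u)<b_j^2$. Call this coordinate $u_j$. Then $K(u_j)\ge b_j^2/2$.

*Between crossings.* At the points $q_i$ below we prescribe the value and gradient of $f$, and we set its Hessian to zero. The gradients will be orthogonal to $N$. Hence $B=0$, and the null space step has length $\tilde\Delta$ and points along $-g$.

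At $q_0$ keep the value of $f^0$, and let the gradient be $b_j$ times the unit vector in the $z$ direction. The next point $q_1$ then has $u=u_j$, $t=y=0$, and smaller $z$. Choose $f(q_1)$ so that $ared/pred=\eta'$, and prescribe the same gradient there. Continue in this way to the first point $q_J$ with $z\le1/(j+1)$.

At $q_J$ use the same gradient again, and give the trial point $\bar q$ the value $f(q_J)$, with zero gradient and Hessian. Since $c(\bar q)=0$, the correction vanishes and both tests fail. The radius becomes $\tau^{j+1}$. Choose the value at the new trial point $q_{J+1}$ to give ratio $\eta'$.

At $q_{J+1}$ prescribe the gradient $(-1)^jb_j\gamma'(u_j)$. The next point lies in the interior of plateau $j+1$. By the calculation for (5.2), it satisfies (5.1) with $j+1$ in place of $j$. Choose $L_{j+1}$ so that the value of $f^0$ there gives ratio $\eta'$. Crossing $j+1$ starts at this point.

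*Smoothness.* The values prescribed after crossing $j$ differ from $F_j(u_j)$ by $O(b_j)$. Hence

$$F_{j+1}(u_j)-F_j(u_j)=O(b_j),\qquad L_{j+1}-L_j=O(\tau^j).$$

So $L_\infty$ exists, and $F_j-L_\infty$ and each of its derivatives are $O(\tau^j)$. The derivatives of $\pi_j$ grow only polynomially in $j$, so $f^0$ is $C^\infty$.

At $q_0,\dots,q_{J+1},\bar q$, the prescribed values, gradients, and Hessians differ from those of $f^0$ by $O(j^4b_j)$. We supply each difference by adding a quadratic polynomial times a smooth cutoff, supported in a ball of radius $\frac14\min\{\tau,1-\tau\}\tau^j$ about the point. These balls are disjoint and contain no other iterates or trial points.

The added functions have derivatives of order $p$ of size $O(j^4b_j\tau^{-jp})$, which tends to zero for every $p$. Their supports accumulate only on $z=0$. Therefore $f$ is $C^\infty$, and along $z=0$ it agrees to all orders with $L_\infty-\frac a4K(u)y^2$.

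*Conclusion.* At every iterate $N^Tg=0$ and $N^TBN=0$, so $\tilde\mu=0$. The other Standard Assumptions hold because $S$ is bounded and $\|\nabla c\|=1$.

The crossings have vanishing step lengths, and their endpoints tend to $u=0$ and $u=1$. The cluster points are therefore exactly the points with $t=z=y=0$ and $0\le u\le1$. At these points $g=0$, and the $y$ direction is tangent to the feasible set. The curvature of the Lagrangian in that direction is $-\frac12aK(u)$, which is negative for $0<u<1$. □
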